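# Solvable theories with a polynomial expansion of the effective action

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Feynman rules for the effective action around a non-Gaussian theory contain the inverse covariance, and they require the source to be eliminated in favor of the mean. For the Ising model, every perturbative correction is nevertheless a polynomial in the magnetizations. We determine the solvable theories that share this property, among all non-degenerate probability laws on $\mathbb R^d$ whose partition function is finite for every real source. The corrections are polynomial for all polynomial interactions if and only if, after an invertible affine change of variables, the theory consists of independent Gaussian, Poisson and multinomial (Potts) variables. No bound on the degree is assumed, and it suffices to test the Thouless-Anderson-Palmer term of two coupled copies. If moreover $\exp(|x|^{1+\delta})$ has finite mean for some $\delta>0$, as it does for bounded spins and for $\varphi^4$ theories on finite lattices, it suffices that this term be an entire function. For all other theories with such tails, it has a singularity at finite complex mean values.

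## 1 Introduction

Self-consistent approximations for interacting systems are commonly obtained from the effective action $\Gamma$, the Legendre transform of the cumulant generating function. One splits the problem into a solvable part and a perturbation and expands $\Gamma$ at a fixed mean value $m$. For spin systems the first order gives mean-field theory. The second gives the correction of Thouless, Anderson and Palmer (TAP) [1–3].

Kühn and Helias [4] derived the diagrammatic rules of this expansion for an arbitrary solvable part. Related rules and extensions appear in [5–7]. Two of their ingredients should make the result a complicated function of $m$. The non-standard diagrams contain the inverse covariance $\Gamma_0^{(2)}$, and all cumulants must be expressed through $m$ by inverting the equation of state.

Neither complication shows in the Ising example of [4]. The poles of $\Gamma_0^{(2)}=1/(1-m^2)$ cancel, and the corrections are polynomials. The same is true around a Gaussian theory and around the ideal lattice gas with Poisson occupation numbers. These are also the three cases for which special rules had long been known [8–10]. We ask whether there are others.

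We show that, apart from the passage from Ising to Potts spins and their sums, there are none. Our assumptions are that the solvable theory is a non-degenerate probability law on $\mathbb R^d$ and that its partition function is finite for all real sources. If its tails in addition decay like $\exp(-|x|^{1+\delta})$ or faster, even the absence of complex singularities in the TAP term forces it to be a product of Gaussian and multinomial factors.

The question leads to the covariance as a function of the mean, which statisticians call the variance function of a natural exponential family. In one dimension, the quadratic and cubic variance functions are classified [11, 12], and the case $d=1$ of our first result belongs to the known theory of meromorphic mean functions [13]. In higher dimension, the classifications known to us prescribe a special form, such as an affine, simple quadratic or diagonal one [14–16]. For finitely many states, the question is close to a conjecture of Clarke and Cox [17] on lattice polytopes. In that case the shape of the domain of $m$ follows from a recent theorem of Winter and Baumbach [18]: only products of simplices have polynomial barycentric coordinates. We determine the law itself, and we restrict neither the dimension, the degree, nor the type of support.

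The paper is organized as follows. Sections 2.1 and 2.2 fix the setting and reduce the problem to the covariance. Section 2.3 continues the theory to complex mean values, which reveals its integer-valued variables. Section 2.4 proves the classification and ends with a summary of the results. Section 2.5 gives examples, and Section 2.6 returns to the Ising model. Auxiliary facts are proved in the Appendix.

## 2 Results

### 2.1 Definition of the solvable theory

The solvable theory is a probability law $\mu$ on $\mathbb R^d$ with support $\mathcal X$. We write $f^{(n)}$ for the $n$-th derivative of $f$. Throughout we assume:

**(A)** $\mathcal X$ lies in no affine hyperplane, and $Z_0(j)=\int e^{j\cdot x}\,d\mu$ is finite for all $j\in\mathbb R^d$.

Then $Z_0$ is entire. With $W_0=\ln Z_0$, the map $j\mapsto m=W_0^{(1)}(j)$ is an analytic diffeomorphism from $\mathbb R^d$ onto the interior $M$ of the convex hull of $\mathcal X$ [19, chapter 9]. We denote its inverse by $j(m)$ and put

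$$
w(m)=W_0(j(m)),\qquad C(m)=W_0^{(2)}(j(m)),\qquad \Gamma_0(m)=m\cdot j(m)-w(m).
$$

Thus $\Gamma_0^{(2)}=C^{-1}$, and

$$
dj=C^{-1}dm,\qquad dw=m\cdot dj. \tag{1}
$$

The state with mean $m$ has the density $p_m(x)=\exp(j(m)\cdot x-w(m))$ with respect to $\mu$. We call a function on $M$ *polynomial* or *entire* if it is the restriction of such a function on $\mathbb C^d$.

We call $\mu$ *elementary* if an invertible affine map turns it into a product of Gaussian, Poisson and multinomial laws, where one redundant count is dropped from each multinomial. A multinomial with one trial is a Potts spin, and one with $\nu$ trials is a sum of $\nu$ independent such spins. The covariances of the three kinds of factors are

$$
C=\text{const},\qquad C=m,\qquad C=\operatorname{diag}(m)-\nu^{-1}mm^{\mathrm T}. \tag{2}
$$

### 2.2 Perturbative problems

Let $V$ be a polynomial. We expand $W(j)=\ln\int e^{j\cdot x+\epsilon V(x)}d\mu$ and its Legendre transform as formal series in $\epsilon$,

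$$
\Gamma=\Gamma_0+\Gamma_V,\qquad \Gamma_V=\sum_{k\ge1}\epsilon^k\,\Gamma_k .
$$

Up to additive constants, the $\Gamma_k$ are the sums of diagrams of [4].

Expectations obey $\langle x_aP\rangle=(m_a+\partial_{j_a})\langle P\rangle$. Moreover $\partial_j=G\,\partial_m$, where $G$ is the inverse of $\Gamma^{(2)}$. Since $\partial_\epsilon\Gamma=-\langle V\rangle$, we obtain the familiar equation of motion (compare [10])

$$
\partial_\epsilon\Gamma=-V(m+G\,\partial_m)\,1,\qquad G=\sum_{l\ge0}\big(-C\,\Gamma_V^{(2)}\big)^l\,C . \tag{3}
$$

At $\epsilon=0$ the same argument gives, for every polynomial $P$,

$$
\int P\,p_m\,d\mu=P(m+C\,\partial_m)\,1=:\hat P(m). \tag{4}
$$

Equation (3) determines $\Gamma_{k+1}$ from $C$ and $\Gamma_1,\dots,\Gamma_k$ by sums, products and derivatives. So if $C$ is polynomial or entire, then so is every $\Gamma_k$.

If $\deg C\le2$ and $\deg V=p$, then $\deg\Gamma_k\le kp$. Indeed, by induction the coefficient of $\epsilon^l$ in $G$ has degree at most $lp+2$. The coefficient of $\epsilon^l$ in $m+G\partial_m$ therefore raises degrees by at most $lp+1$.

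Conversely, $V=x_ax_b$ gives $\Gamma_1=-m_am_b-C_{ab}$, so the first-order corrections determine $C$.

A single correction also suffices. Couple two independent copies of $\mu$ by $V=x\cdot x'$. Then (3) gives $\Gamma_1=-m\cdot m'$ and the TAP term

$$
\Gamma_{\mathrm{TAP}}(m,m'):=\Gamma_2=-\tfrac12\operatorname{tr}\,C(m)C(m'). \tag{5}
$$

Choose points $m'_l$ such that the matrices $C(m'_l)$ form a basis of the span of $C(M)$. Then $C(m)$ is a fixed linear function of the numbers $\Gamma_{\mathrm{TAP}}(m,m'_l)$. Hence $\Gamma_{\mathrm{TAP}}$ is polynomial, or entire, exactly when $C$ is.

### 2.3 Continuation to complex mean values

In this section we assume that $C$ is entire and prove the following.

*There are finitely many non-constant real affine functions $h_i(m)=n_i\cdot m-c_i$, $i=1,\dots,N$, with distinct zero sets, which take only the values $0,1,2,\dots$ on $\mathcal X$, and there is an entire function $R$, such that*

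$$
M=\{h_1>0,\dots,h_N>0\},\qquad \Gamma_0=\sum_{i=1}^N h_i\ln h_i+R. \tag{6}
$$

*If $C$ is polynomial, then so is $R$, and for some $\gamma>0$*

$$
\det\Gamma_0^{(2)}=\frac{\gamma}{h_1\cdots h_N}. \tag{7}
$$

The case $N=0$ is allowed.

Let $D=\{\det C=0\}\subset\mathbb C^d$. The forms in (1) are holomorphic outside $D$, and they are closed by the identity theorem. So $j$ and $w$ can be continued along every path that avoids $D$. The left-hand side of (4) equals $e^{-w}\,(P(\partial)Z_0)(j)$, and $Z_0$ is entire. Hence (4) holds on every branch. The complex density $p_m$ thus has moments that are entire in $m$, although $j$ and $w$ may be multivalued and singular.

Take a smooth point of $D$ and a small polydisc $U$ around it, with coordinates $(z,t)$ in which $D=\{z=0\}$. One turn around $D$ changes $j$ and $w$ by constants. We may therefore write

$$
j=n\ln z+\rho,\qquad w=c\ln z+\sigma,\qquad p_m(x)=z^{h(x)}\,e^{\rho\cdot x-\sigma},
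$$

where $h(x)=n\cdot x-c$, and where $\rho$ and $\sigma$ are single-valued and holomorphic on $U\setminus D$.

**The exponent is an integer.** One turn multiplies $p_m(x)$ by $e^{2\pi i h(x)}$ and leaves all moments unchanged. By Appendix 4.1, $h(x)\in\mathbb Z$ for all $x\in\mathcal X$. Since $\mathcal X$ spans $\mathbb R^d$ affinely, $n$ and $c$ are real.

**The density is regular.** For fixed $t$, an integer $l\ge0$ and $x\in\mathcal X$, let

$$
q(x)=\oint z^l\,p_{m(z,t)}(x)\,dz ,
$$

where the contour is a small circle. This function is continuous and exponentially bounded in $x$. Its moments are $\oint z^l\hat P\,dz=0$. By Appendix 4.1 it vanishes on $\mathcal X$. So for each $x\in\mathcal X$, the density $p_m(x)$ is holomorphic at $z=0$.

It follows that $e^f$ is meromorphic in $z$, where $f=\rho\cdot x-\sigma$. Its order at $z=0$ is the residue of $\partial_zf$, which vanishes because $f$ is single-valued. Hence $f$ is holomorphic on $U$, and $h(x)\ge0$. Letting $x$ run through an affine basis, we see that $\rho$ and $\sigma$ are holomorphic on $U$.

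**The singular set is flat.** The relation $dw=m\cdot dj$ now reads

$$
h(m)\,\frac{dz}{z}=d\sigma-m\cdot d\rho .
$$

The right-hand side is holomorphic, so $h(m)=0$ on $D\cap U$. Also $n\ne0$, since otherwise $C^{-1}=\partial j/\partial m$ would be holomorphic at a zero of $\det C$. Thus $h/z$ is a unit near the chosen point, and there

$$
C^{-1}=\frac{nn^{\mathrm T}}{h}+\text{holomorphic}. \tag{8}
$$

So $D$ is a locally finite union of hyperplanes $\{h_i=0\}$. On each of them, the points lying on no other hyperplane form a connected set. The residue in (8) is locally constant on this set, so one function $h_i$ serves for the whole hyperplane. Each $h_i$ is non-negative on $\mathcal X$ and hence positive on $M$. Counting the negative eigenvalues of $C$ shows that there are at most $2d$ hyperplanes (Appendix 4.2).

The function $j(m)$ continues, with real values, to the convex set $\{h_i>0\text{ for all }i\}$. The identity $W_0^{(1)}(j(m))=m$ persists there, so this set equals $M$.

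By (8), the matrix $C^{-1}-\sum_i n_in_i^{\mathrm T}/h_i$ is holomorphic outside a set of codimension two, and therefore entire. On $M$ it is the Hessian of $\Gamma_0-\sum_ih_i\ln h_i$. This proves (6).

If $C$ is polynomial, this matrix is rational and entire, so $R$ is a polynomial. Furthermore, $\det C$ is a constant times a product of positive powers of the $h_i$. The residue in (8) has rank one, so $\det C^{-1}$ has only simple poles. This proves (7).

### 2.4 Proof of the classification

For polynomial $C$, we now solve the Monge-Ampère equation (7) by induction over the faces of $M$.

Let $h_1,\dots,h_N$ be any real affine functions, which may now be constant or proportional, such that $M=\{h_i>0\text{ for all }i\}$ is non-empty. We call

$$
F=\sum_ih_i\ln h_i+R
$$

*admissible* if $R$ is a real polynomial, $F$ is convex on $M$, and $\det F^{(2)}=\gamma/\prod_ih_i$ for some $\gamma>0$. Then $F^{(2)}$ is positive definite on $M$, and $F$ extends continuously to the closure $\overline M$.

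#### 2.4.1 Restriction to faces

*The restriction of an admissible function to the relative interior of a face is admissible.*

It suffices to treat a facet. Choose coordinates in which it lies in $\{m_1=0\}$, with $m_1>0$ on $M$. Those $h_i$ that are not multiples of $m_1$ are positive on its relative interior. Near such a point, the only singular entry of $F^{(2)}$ is the $(1,1)$ entry, which equals $\lambda/m_1+O(1)$ with $\lambda>0$. Hence

$$
\det F^{(2)}=\frac{\lambda}{m_1}\,\det\big(F|_{m_1=0}\big)^{(2)}+O(1).
$$

Comparison with $\gamma/\prod_i h_i$ shows that exactly one $h_i$ is a multiple of $m_1$. It also shows that the restriction satisfies the determinant equation with the remaining $h_i$. Convexity follows by continuity.

#### 2.4.2 Domains that contain no line

*If $F$ is admissible and $M$ contains no line, then $R$ is affine.*

In this case at least one $h_i$ is non-constant. For $d=1$, the polynomial

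$$
R''=\frac{\gamma}{\prod_i h_i}-\sum_i\frac{n_i^2}{h_i}
$$

tends to zero at infinity, so it vanishes.

Let $d\ge2$. By induction, $R$ is affine on every facet. Choose a vertex of $M$ and $d$ facets through it with independent normals. Use affine coordinates in which these facets lie in the hyperplanes $m_a=0$. After subtracting its Taylor polynomial of order one at the vertex, $R$ vanishes on all these hyperplanes. It is therefore divisible by $m_1\cdots m_d$.

Suppose that this remainder is not zero. Its top homogeneous part $R_k$ has degree $k\ge2$ and is also divisible by $m_1\cdots m_d$. By Appendix 4.3, $\det R_k^{(2)}\not\equiv0$.

The determinant equation is an identity of rational functions, so it holds outside $M$ as well. For generic $m$ and $t\to\infty$,

$$
\det F^{(2)}(tm)=t^{d(k-2)}\big(\det R_k^{(2)}(m)+o(1)\big).
$$

This does not tend to zero, whereas $\gamma/\prod_ih_i(tm)$ does. The contradiction proves the claim.

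#### 2.4.3 Separation of the Gaussian directions

In general we choose linear coordinates $m=(u,y)\in\mathbb R^r\times\mathbb R^g$ such that the $h_i$ depend only on $u$ and their normals span $\mathbb R^r$. Then $M=M'\times\mathbb R^g$, where $M'$ contains no line. We show:

*After an affine substitution $y\to y+b(u)$, we have $R=\frac12y^{\mathrm T}Ay+\text{affine}$, with a constant positive definite matrix $A$.*

For $g=0$ this is Section 2.4.2. For $r=0$ it is the theorem of Jörgens, Calabi and Pogorelov [20]: a smooth convex function on $\mathbb R^g$ whose Hessian determinant is a positive constant is a quadratic polynomial. So let $r,g\ge1$.

**The dependence on $y$ is quadratic.** Let $v$ be a vertex of $M'$. By Section 2.4.1 and the same theorem, $F(v,\cdot)$ is quadratic. Any $u\in M'$ can be written as $(1-\lambda)u'+\lambda v$ with $u'\in M'$ and $0<\lambda<1$. Convexity gives

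$$
F(u,y)\le(1-\lambda)F(u',0)+\lambda F(v,y/\lambda)=O(1+|y|^2).
$$

Also, $F(u,\cdot)$ is bounded below by an affine function. Hence

$$
R=\tfrac12y^{\mathrm T}A(u)\,y+y\cdot B(u)+R_0(u)
$$

with polynomial coefficients. By Section 2.4.1, $A$ is positive definite on all of $\overline{M'}$.

For $\eta\in\mathbb R^g$, the partial Legendre transform

$$
F_\eta(u)=\min_y\,[F-\eta\cdot y]=\sum_ih_i\ln h_i+R_0-\tfrac12(\eta-B)^{\mathrm T}A^{-1}(\eta-B)
$$

is convex. Its Hessian is a Schur complement of $F^{(2)}$, so

$$
\det F_\eta^{(2)}=\frac{\gamma}{\det A\,\prod_ih_i}. \tag{9}
$$

Scaling $\eta$ to infinity shows that $f(u)=\eta^{\mathrm T}A(u)^{-1}\eta$ is concave on $\overline{M'}$.

**The matrix $A$ is constant.** If $r=1$, equation (9) says that $F_\eta''$ does not depend on $\eta$. So $A^{-1}$ is affine in $u$. Then $\det A$ and $\det A^{-1}$ are both polynomials, hence constants. By Appendix 4.4, $A$ is constant.

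If $r\ge2$, we apply this to the faces $e\times\mathbb R^g$, where $e$ is an edge of $M'$. So $f$ is constant on every edge. The edges at a vertex span $\mathbb R^r$, so the gradient of $f$ vanishes at each vertex. By concavity, $f$ attains its maximum at every vertex, and therefore on every edge.

The set of maximizers is closed and convex. A polyhedron without lines is the closed convex hull of its bounded and unbounded edges. Hence $f$ is constant for every $\eta$, and so is $A$.

**The remaining terms are affine.** By (9), every $F_\eta$ is now admissible on $M'$. Section 2.4.2 shows that

$$
R_0-\tfrac12(\eta-B)^{\mathrm T}A^{-1}(\eta-B)
$$

is affine in $u$ for every $\eta$. So $B$ and $R_0-\frac12B^{\mathrm T}A^{-1}B$ are affine. Completing the square in $y$ proves the claim.

#### 2.4.4 Identification of the Poisson and Potts factors

We return to $F=\Gamma_0$. Let $L$ be the $N\times r$ matrix with rows $n_i$, and let $H=\operatorname{diag}(h_i(u))$. By Section 2.4.3, equation (7) reduces to the statement that $\det(L^{\mathrm T}H^{-1}L)\det H$ is constant.

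Let the columns of $Q$ form a basis of $\ker L^{\mathrm T}$, the space of linear relations among the $n_i$. Jacobi's identity for complementary minors, applied in orthonormal bases of $\operatorname{im}L$ and $\ker L^{\mathrm T}$, gives

$$
\det(L^{\mathrm T}H^{-1}L)\,\det H=\text{const}\cdot\det(Q^{\mathrm T}HQ).
$$

The matrix $Q^{\mathrm T}HQ$ is thus affine in $u$, positive definite on $M'$, and of constant determinant. By Appendix 4.4 it is constant. This means that

$$
\sum_iq_i\,q_i'\,n_i=0\qquad\text{for all }q,q'\in\ker L^{\mathrm T}.
$$

So $\ker L^{\mathrm T}$ is closed under componentwise multiplication. Applying polynomials without constant term to an element $q$, we see that it contains the indicator vector of each non-zero level set of $q$. It is therefore spanned by the indicator vectors of disjoint sets $I_1,\dots,I_{N-r}$.

For each of these blocks, $\sum_{i\in I_a}h_i=\nu_a$ is a constant. It is a positive integer, because the $h_i$ are positive on $M$ and integer-valued on $\mathcal X$. If we omit one index from each block, the remaining $h_i$, together with the shifted $y$, are affine coordinates. In these coordinates

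$$
\Gamma_0=\sum_a\sum_{i\in I_a}h_i\ln h_i+\sum_{i\notin\bigcup I_a}h_i\ln h_i+\tfrac12y^{\mathrm T}Ay+\text{affine}.
$$

This is the effective action of independent multinomials with $\nu_a$ trials, Poisson variables, and a Gaussian vector. The linear term fixes the cell probabilities, the intensities and the Gaussian mean. The constant is fixed by $\min\Gamma_0=0$. Since $\Gamma_0$ determines $W_0$, and hence $\mu$, the theory is elementary.

#### 2.4.5 From entire to polynomial corrections

We now assume only that $C$ is entire, together with the tail condition

**(B)** $\int\exp(|x|^{1+\delta})\,d\mu<\infty$ for some $\delta>0$.

We show that $C$ is then polynomial. By Young's inequality, $Z_0$ and its derivatives are entire functions of order at most $\kappa=1+1/\delta$. From (6) we obtain

$$
j=\sum_in_i\ln h_i+\rho(m),\qquad w=\sum_ic_i\ln h_i+\sigma(m),
$$

where $\rho=R^{(1)}+\sum_in_i$ and $\sigma=m\cdot\rho-R$ are now entire functions. They satisfy

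$$
d\sigma-m\cdot d\rho=\sum_i dh_i. \tag{10}
$$

Put $m(j)=Z_0^{(1)}(j)/Z_0(j)$, $\Phi(j)=\rho(m(j))$ and $\Psi(j)=\sigma(m(j))$. These functions are holomorphic on the connected set $\{Z_0\neq0\}$. For $x\in\mathcal X$ we have, first for real $j$ and then by continuation,

$$
e^{\Phi(j)\cdot x-\Psi(j)}\,\prod_ih_i(m(j))^{h_i(x)}=\frac{e^{j\cdot x}}{Z_0(j)} .
$$

Restrict this identity to the complexification of a real line. There $e^{\Phi\cdot x-\Psi}$ is a quotient of entire functions of order at most $\kappa$. It has a single-valued logarithm away from the zeros of $Z_0$. As in Section 2.3, it therefore has neither zeros nor poles at those points.

It is thus a zero-free entire function of order at most $\kappa$. By Hadamard's theorem, its logarithm is a polynomial of degree at most $\kappa$. This holds on all real lines and for an affine basis of points $x$. Hence $\Phi$ and $\Psi$ are polynomials in $j$.

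Use the coordinates $m=(u,y)$ of Section 2.4.3, and write $j=(\beta,\eta)$ accordingly. Since $h_i$ is integer-valued on $\mathcal X$, we have $m(j+2\pi\mathrm i\,n_i)=m(j)$. A periodic polynomial is constant in the direction of its period. So $\Phi$ and $\Psi$ depend only on $\eta$. The $n_i$ have no $y$-component, so $\eta=\rho_y(m)$ and $\Phi=(\Phi_u(\eta),\eta)$.

On $M$, the pair $(u,\eta)$ provides local coordinates, because $\partial\eta/\partial y$ is positive definite. In these coordinates the right-hand side of (10) contains only $du$. The coefficient of $d\eta$ therefore gives

$$
y=\partial_\eta\big(\Psi(\eta)-u\cdot\Phi_u(\eta)\big).
$$

So $(u,\eta)\mapsto(u,y)$ is a dominant polynomial map, and $\eta=\rho_y(u,y)$ is algebraic in $(u,y)$. It is also entire, hence polynomial (Appendix 4.5). Then $\rho=\Phi(\rho_y)$ is polynomial, and so is $R$. (For $g=0$, $\Phi$ is constant and the same conclusion is immediate.) Finally, $C$ is rational and entire, hence polynomial.

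#### 2.4.6 Summary of the classification

Together with (2) and Section 2.2, we have proved the following two statements.

**Result 1.** *Assume (A). The following are equivalent.*

1. *For every polynomial interaction $V$, all corrections $\Gamma_k$, $k\ge1$, are polynomials in the mean.*
2. *The TAP term (5) is a polynomial.*
3. *The covariance $C(m)$ is a polynomial, of any degree.*
4. *After an invertible affine change of variables, $\mu$ is a product of Gaussian, Poisson and multinomial laws.*

*In this case $\deg\Gamma_k\le k\deg V$.*

**Result 2.** *Assume (A) and (B). If the TAP term (5), or equivalently the covariance, is entire, then after an invertible affine change of variables $\mu$ is a product of Gaussian and multinomial laws.*

Poisson factors are absent from Result 2 because they violate (B).

### 2.5 Illustrative examples

The uniform law on $\{-1,0,1\}$ is not elementary. Its probabilities satisfy $p_+p_-=p_0^2$ for every source, which gives

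$$
C(m)=\tfrac43-m^2-\tfrac13\sqrt{4-3m^2}.
$$

The singularity predicted by Result 2 lies at $m=\pm2/\sqrt3$. If the mean of $x^2$ is fixed as well, the pair $(x,x^2)$ is a three-state Potts spin, and all corrections become polynomial.

A $\varphi^4$ theory on a finite lattice with positive quartic coupling satisfies (A) and (B). It has a density and is not Gaussian. By Result 2, the Taylor series of its TAP term in the mean values cannot converge everywhere.

The finiteness of $Z_0$ in (A) cannot be dropped. The geometric, exponential and inverse Gaussian laws have $C=m+m^2$, $C=m^2$ and $C\propto m^3$, respectively, and their partition functions diverge at a finite source.

Nor can "polynomial" be replaced by "rational". Let $x_1$ be a Poisson variable, and let $x_2$ be Poisson with intensity $x_1$. This law satisfies (A) and has

$$
C=\begin{pmatrix}m_1&m_2\\ m_2&m_2+m_2^2/m_1\end{pmatrix}.
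$$

### 2.6 Application to the Ising model

At fourth order, Kühn and Helias found that one ordinary diagram and two non-standard diagrams combine into a product of second cumulants. For a general theory, the corresponding combination at the shared site is

$$
K_{ab,cd}=W^{(4)}_{0,abcd}-W^{(3)}_{0,abe}\,\Gamma^{(2)}_{0,ef}\,W^{(3)}_{0,fcd}
=C_{ce}\,C_{df}\,\partial_e\partial_fC_{ab}.
$$

Repeated indices are summed, and the second equality follows from $\partial_j=C\partial_m$.

By (2), $K$ vanishes on Gaussian and Poisson factors. On a multinomial factor it equals $-(C_{ac}C_{bd}+C_{ad}C_{bc})/\nu$. For an Ising spin this is $-2(1-m^2)^2$, in agreement with [4]. Conversely, if $K$ is $C\otimes C$ contracted with a constant tensor in the indices $e,f$, then $C$ is quadratic. Under (A), this simplification is therefore confined to the theories of Result 1.

The same paper proposes expanding around exactly solved, strongly coupled clusters. Let $\mu$ be any law with full support on $\{-1,1\}^d$, and suppose that its TAP term is entire. By Result 2 it is a product of multinomials.

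The blocks $I_a$ of Section 2.4.4 are the minimal linear relations among the facet normals of $M$. Here $M$ is a cube, so each block is a pair of opposite facets and involves a single spin. The spins are therefore independent. Any statistical dependence inside the solvable cluster, however weak, produces a singularity of the TAP term at finite complex magnetizations.

## 3 Discussion

The expansion of [4] is available around any solvable theory. Among those that satisfy (A), we have shown that it is polynomial only around products of Gaussian variables, ideal gases and sums of Potts spins. In statistical language, a natural exponential family with a polynomial variance function and an everywhere finite Laplace transform is Gaussian-Poisson-multinomial. In particular, in every dimension, a variance function of degree three or more forces the Laplace transform to diverge somewhere.

The proof rests on two observations. First, entire moments make the density itself entire in the mean. This confines the singularities of $\Gamma_0$ to terms $h\ln h$, where $h$ is a counting variable. Second, the resulting Monge-Ampère equation is inherited by the faces of the domain.

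Some of the ingredients have predecessors. Functions of the form (6) are the symplectic potentials of Guillemin [21]. For finitely many states, logarithms of affine forms also arise in Huh's description of models with a rational maximum likelihood estimate [22]. The theorem of Jörgens, Calabi and Pogorelov was applied to exponential families by Kokonendji and Masmoudi [23], who characterized the Poisson-Gaussian families among the infinitely divisible ones.

Our results concern finitely many degrees of freedom and positive weights. They do not cover quantum systems or complex actions, and they make no statement about convergence in $\epsilon$. We also do not know whether an entire covariance forces the theory to be elementary under (A) alone. The representation (6) holds in that generality, but Section 2.4.5 uses the finite order of $Z_0$.

## 4 Appendix

### 4.1 Uniqueness from moments

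Let $q$ be continuous on $\mathcal X$ with $|q(x)|\le ae^{b|x|}$, and suppose that $\int Pq\,d\mu=0$ for all polynomials $P$. By (A), the Fourier transform of $q\mu$ is entire. All its Taylor coefficients at the origin vanish, so $q\mu=0$. By continuity, $q=0$ on $\mathcal X$.

### 4.2 Number of singular hyperplanes

At real points outside $D$, the matrix $C^{-1}$ is real, symmetric and invertible. Its number of negative eigenvalues is locally constant there, and it is zero on $M$.

Consider a real point that lies on exactly one hyperplane $\{h=0\}$. By (8), $C^{-1}=nn^{\mathrm T}/h+E$ nearby, with $E$ regular. Let $E_\perp$ be the restriction of the quadratic form $E$ to $n^\perp$. Then

$$
\det C^{-1}=\frac{|n|^2}{h}\det E_\perp+O(1).
$$

The left-hand side diverges along a transversal line, so $E_\perp$ is non-degenerate at the point. Taking a Schur complement, we see that the signs of the eigenvalues of $C^{-1}$ nearby are those of $E_\perp$ together with the sign of $h$. Crossing from $h>0$ to $h<0$ thus adds exactly one negative eigenvalue.

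Follow a generic segment from $M$ to a real point $m\notin D$. We find that $C(m)$ has as many negative eigenvalues as there are indices $i$ with $h_i(m)<0$. So at most $d$ of the $h_i$ can be negative at the same point.

Suppose that there are $2d+1$ hyperplanes. Choose a direction $e$ that is orthogonal to none of their normals. After replacing $e$ by $-e$ if necessary, $n_i\cdot e<0$ for at least $d+1$ of them. Far out in the direction $e$, these $h_i$ are all negative, which is a contradiction.

### 4.3 Hessian of a polynomial divisible by all coordinates

Let $P\ne0$ be homogeneous of degree $k\ge2$ and divisible by $m_1\cdots m_d$. Let $\lambda\,m^\alpha$ be its leading term in the lexicographic order, so that all $\alpha_a\ge1$. The coefficient of $m^{d\alpha}$ in $\det(m_am_b\,\partial_a\partial_bP)$ is

$$
\lambda^d\det\big(\alpha\alpha^{\mathrm T}-\operatorname{diag}\alpha\big)=(-\lambda)^d\,(1-k)\prod_a\alpha_a\neq0 .
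$$

Hence $\det P^{(2)}\not\equiv0$.

### 4.4 Affine matrices with constant determinant

Let $A_0+tA_1$ be real and symmetric, with $A_0$ positive definite. Its determinant is $\det A_0\prod_l(1+t\lambda_l)$, where the $\lambda_l$ are the eigenvalues of the symmetric matrix $A_0^{-1/2}A_1A_0^{-1/2}$. If the determinant is constant, all $\lambda_l$ vanish, and so $A_1=0$.

Applying this along every line through a given point, we conclude that an affine family of real symmetric matrices is constant if it has constant determinant and is positive definite at one point.

### 4.5 Entire algebraic functions

Let $f$ be entire and satisfy $a_nf^n+\dots+a_0=0$, with polynomial coefficients and $a_n\ne0$. Then $a_nf$ satisfies a monic equation with polynomial coefficients, so it grows at most polynomially. By Liouville's theorem it is a polynomial. Thus $f$ is rational and entire, hence a polynomial.

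## References

[1] D. J. Thouless, P. W. Anderson and R. G. Palmer, Phil. Mag. 35 (1977) 593.

[2] T. Plefka, J. Phys. A 15 (1982) 1971.

[3] A. Georges and J. S. Yedidia, J. Phys. A 24 (1991) 2173.

[4] T. Kühn and M. Helias, *Expansion of the effective action around non-Gaussian theories*, J. Phys. A 51 (2018) 375004, arXiv:1711.05599.

[5] R. Banerjee and M. Niedermaier, *Graph rules for the linked cluster expansion of the Legendre effective action*, J. Math. Phys. 60 (2019) 013504.

[6] T. Kühn and F. van Wijland, *Diagrammatics for the inverse problem in spin systems and simple liquids*, arXiv:2207.11302.

[7] T. Kühn, *Diagrammatics of free energies with fixed variance for high-dimensional data*, arXiv:2504.03631.

[8] J. E. Mayer and M. G. Mayer, *Statistical Mechanics*, 2nd ed., Wiley, 1977.

[9] A. N. Vasiliev and R. A. Radzhabov, Theor. Math. Phys. 21 (1974) 963 and 23 (1975) 575.

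[10] A. N. Vasiliev, *Functional Methods in Quantum Field Theory and Statistical Physics*, Gordon and Breach, 1998.

[11] C. N. Morris, *Natural exponential families with quadratic variance functions*, Ann. Statist. 10 (1982) 65.

[12] G. Letac and M. Mora, *Natural real exponential families with cubic variance functions*, Ann. Statist. 18 (1990) 1.

[13] S. K. Bar-Lev, D. Bshouty and P. Enis, *Variance functions with meromorphic means*, Ann. Probab. 19 (1991) 1349.

[14] G. Letac, *Le problème de la classification des familles exponentielles naturelles de $\mathbb R^d$ ayant une fonction variance quadratique*, Lecture Notes in Math. 1379, Springer, 1989.

[15] M. Casalis, *The $2d+4$ simple quadratic natural exponential families on $\mathbb R^d$*, Ann. Statist. 24 (1996) 1828.

[16] S. K. Bar-Lev, D. Bshouty, P. Enis, G. Letac, I-L. Lu and D. Richards, *The diagonal multivariate natural exponential families and their classification*, J. Theoret. Probab. 7 (1994) 883.

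[17] P. Clarke and D. A. Cox, *Moment maps, strict linear precision, and maximum likelihood degree one*, arXiv:1810.03672, Conjecture 4.8.

[18] M. Winter and T. Baumbach, *Rational barycentric coordinates and low degree adjoints*, arXiv:2611.02110, Theorem 1.2.

[19] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, 1978.

[20] A. V. Pogorelov, *On the improper convex affine hyperspheres*, Geom. Dedicata 1 (1972) 33.

[21] V. Guillemin, *Kaehler structures on toric varieties*, J. Differential Geom. 40 (1994) 285.

[22] J. Huh, *Varieties with maximum likelihood degree one*, J. Algebr. Stat. 5 (2014) 1.

[23] C. C. Kokonendji and A. Masmoudi, *A characterization of Poisson-Gaussian families by generalized variance*, Bernoulli 12 (2006) 371.
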